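# Certain Answers with Two Inequalities Have No Dichotomy unless P = NP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the data complexity of certain answers over tables with marked nulls and over the corresponding RDF$^i$ databases. For every nondecreasing $f(n)\le n$ computable in time polynomial in $n$, we construct a Boolean conjunctive query, with constants and two inequalities, whose certainty problem is complete for coNP restricted to $f(n^{O(1)})$ nondeterministic bits. With one inequality, the problem is known to be in P. It follows that, unless P = NP, queries with two inequalities have infinitely many complexities strictly between P and coNP-complete, and the tractability of a given query is undecidable.

## 1. INTRODUCTION

Marked nulls are the basic device for representing values that exist but are not known [13]. They appear in relational databases, in data exchange, and, as e-literals, in the framework RDF$^i$ of [21]. A Boolean query is *certain* if it holds however the nulls are replaced by values. A central problem of the area is to determine for which queries this can be tested efficiently.

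[13] shows that a union of conjunctive queries can be answered by treating nulls as ordinary values. Beyond this class, the data complexity can be coNP-complete [1], even for conjunctive queries with inequalities [22]. [8] gives a polynomial-time algorithm for queries with at most one inequality per disjunct, and [20] exhibits a coNP-hard conjunctive query with two inequalities. The last two results are stated for data exchange and apply to tables with marked nulls as well.

[21] brings these questions to RDF. It proves coNP-completeness for CONSTRUCT queries built with AND, UNION, and FILTER under several constraint languages, and it proposes the identification of tractable classes as future work.

Such hardness results say only that a class contains some hard query. A full answer would be a *dichotomy*: a criterion that declares each individual query either tractable or hard. Dichotomies are known for probabilistic databases [7] and, for self-join-free queries, for consistent query answering under primary keys [17] and for counting problems over marked nulls [2].

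### 1.1 Contributions

We show that, unless P = NP, certain answers over marked nulls admit no dichotomy. The failure occurs at two inequalities, the smallest number that allows any intractability.

First, we prove an unconditional completeness theorem (Theorem 5.5). Let $f(n)\le n$ be nondecreasing and computable in time polynomial in $n$. We construct a single conjunctive query with two inequalities whose certainty problem is complete for coNP with $f(n^{O(1)})$ nondeterministic bits. The query uses constants and self-joins. The case $f(n)=n$ is the known hardness result.

Second, we derive three consequences.

- If P ≠ NP, these queries include an infinite strictly descending chain of intractable problems.
- If P ≠ NP, neither the tractable nor the coNP-complete queries can be recursively enumerated.
- One query can be answered in time $n^{O(\log n)}$ and, under the Exponential Time Hypothesis (ETH) [14], not in time $n^{o(\log n)}$.

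Finally, we transfer the results to RDF$^i$ databases whose constraints are all *true* and, using unions of queries, to Codd tables.

The main difficulty is that the input table is arbitrary. If a query expects the table to describe a computation, the input may omit any part of it, fix any part of the valuation in advance, or share nulls between unrelated parts. Malformed inputs of this kind easily encode satisfiability. We therefore allow the input to state any Horn clauses, but let it state a non-Horn clause only through a chain of facts that spells out a run of a fixed machine. An incomplete chain imposes at most a unit constraint, and the machine limits the number of complete chains.

Section 2 fixes the terminology. Section 3 describes the chains, and Section 4 compiles them into one query. Section 7 shows two limits of the construction, after Section 5 has determined its complexity and Section 6 has treated RDF$^i$ and Codd tables. Sections 8 and 9 cover related and future work. All proofs are in the Appendix.

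## 2. TABLES, QUERIES, AND LIMITED NONDETERMINISM

We use disjoint countably infinite sets of *constants* and *nulls*. Their elements are called *terms*.

**Definition 2.1.** A *table* is a finite set of relational facts over terms. It is a *Codd table* if no null occurs twice. A *substitution* maps terms to terms and fixes every constant. A *valuation* is a substitution whose values are constants.

**Definition 2.2.** A *query* is an existentially closed conjunction of relational atoms and inequalities over variables and constants, in which every variable occurs in a relational atom. The *certainty problem* $\mathrm{CERT}(q)$ asks, given a table $D$, whether $q$ is true in $v(D)$ for every valuation $v$.

Queries are monotone, so the open and closed world assumptions give the same problem. We evaluate formulae directly on a table by regarding its nulls as distinct new constants. Thus $D\notin\mathrm{CERT}(q)$ if and only if $q$ is false in $h(D)$ for some substitution $h$.

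An *equality-generating dependency* (egd) is a universally quantified implication from a conjunction of atoms to one equality. Constants are allowed. In particular, an egd with conclusion $0=1$ forbids its premise.

**Definition 2.3.** A *bound* is a nondecreasing function $f:\mathbb N\to\mathbb N$ with $f(n)\le n$ that is computable in time polynomial in $n$. A language is in $\mathrm{NP}[f]$ if some nondeterministic polynomial-time machine accepts it while making at most $f(r(n))$ binary guesses on inputs of length $n$, for a polynomial $r$. The complements of these languages form $\mathrm{coNP}[f]$.

A bounded $f$ gives P, and $f(n)=n$ gives NP. Powers of $\log n$ give the hierarchy of limited nondeterminism of [16]. Unless we say otherwise, reductions are polynomial-time many-one reductions. The class $\mathrm{NP}[f]$ is closed under them. By the usual simulation of machines by circuits, it has the complete problem

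$$K_f=\{(C,1^n)\mid C\text{ is a satisfiable Boolean circuit with at most }f(n)\text{ inputs}\}.$$

## 3. CLOCKS AND WIRES

**Definition 3.1.** A *clock* is a deterministic machine with two stacks and no input. It starts in a state $\sigma_0$ with empty stacks, runs forever, and never pops an empty stack. Each state has one instruction, of one of two kinds:

- push a given letter on a given stack and move to a given state;
- pop a given stack and move to a state determined by the popped letter.

A push instruction gives one *transition*, and a pop instruction gives one for each letter. There is a distinguished state $\mathit{tick}\ne\sigma_0$. A number $j$ is a *tick time* if the state after $j$ steps is $\mathit{tick}$. We write $T(n)$ for the number of tick times $j\le n$.

**Lemma 3.2.** *From a polynomial-time program for a bound $f$, one can compute a clock such that $T(n)\le f(n)\le T(r(n))$ for some polynomial $r$ and all $n$.*

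Fix $f$ and such a clock. Its states and letters will be constants, distinct from the constants $0$, $1$, $\mathit{nil}$, and $\mathit{off}$.

A *port* is a tuple of terms $(s,t,o,\sigma,p,\ell_1,\ell_2)$. Here $s,t$ are its *signals* and $o$ is its *owner*. The remaining entries stand for a state, a time, and two stacks. The port is *closed* if $s=t$. A *cell* is a triple $(\ell,a,\ell')$, read as "stack $\ell$ has top letter $a$ and remainder $\ell'$". The ports and cells of a table are those supplied by its facts as follows.

- A fact $\mathrm{Start}(s,t,o)$ has the port $(s,t,o,\sigma_0,\mathit{nil},\mathit{nil},\mathit{nil})$.
- Let $\tau$ be a transition from $\sigma$ to $\sigma'$ that pushes or pops the letter $a$ on stack $k$. A fact $\mathrm{Step}_\tau(s,t,s',t',o,p,p',\ell_1,\ell_2,\ell')$ has the *in-port* $(s,t,o,\sigma,p,\ell_1,\ell_2)$. Its *out-port* is $(s',t',o,\sigma',p',\ell_1,\ell_2)$ with the entry for stack $k$ replaced by $\ell'$. Its cell is $(\ell',a,\ell_k)$ for a push and $(\ell_k,a,\ell')$ for a pop.
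- A fact $\mathrm{Exit}(s,t,o,p,\ell_1,\ell_2,z)$ has the port $(s,t,o,\mathit{tick},p,\ell_1,\ell_2)$.

We also use a ternary relation $\mathrm{Horn}$. Each of the following conditions is a finite set of egds.

- **(W1)** Two ports that have a signal in common are equal.
- **(W2)** Two cells with the same first entry are equal.
- **(W3)** Two Step facts, for any transitions, that agree on $p$ agree on $p'$.
- **(W4)** Two Exit facts that agree on $p$ agree on $o$.
- **(W5)** A Start fact with $o=0$ has a closed port. A Step fact with a closed in-port has a closed out-port. An Exit fact with a closed port has $z=1$.
- **(W6)** $\mathrm{Horn}(1,1,z)\to z=1$.

**Definition 3.3.** A *path* of *length* $j\ge0$ is a Start fact followed by $j$ Step facts, where each in-port equals the port that precedes it. All ports of a path have the same owner, called the owner of the path. A *wire* is a path whose last port is the port of an Exit fact.

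**Example 3.4.** Suppose that a null $x$ must take the value $0$ or $1$, and that it owns a wire whose Exit fact has last entry $z$. By (W5), $x=0$ closes every port of the wire and forces $z=1$. The wire therefore states the clause $x\lor z$. Deleting one of its Step facts removes the connection between $x$ and $z$. By (W1), the gap cannot be bridged by reusing a signal in a different port.

**Lemma 3.5.** *In a table that satisfies (W2)–(W4), the length of every wire is a tick time, and wires of equal length have the same owner.*

## 4. FROM DEPENDENCIES TO A SINGLE QUERY

We need one query that detects both a violation of any egd and a "Boolean" term other than $0$ and $1$. A *selector* fact will tell the query which test to perform. Since the input may contain selectors with nulls, we design them so that they add no nondeterminism.

Let $m$ be a number to be fixed shortly. For each $\beta\in\{0,1\}^m$ take a new constant $\nu_\beta$, and write $\bot$ for $\nu_{0\cdots0}$. Let $V$ consist of $0$, $1$, and all the $\nu_\beta$. We add a ternary relation $\mathrm{Link}$, a binary relation $\mathrm{Mode}$, and a relation $\mathrm{Sel}(c,d,e,b_0,b_1,\dots,b_m)$. We use the abbreviations

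$$\mathrm{Bool}(x):=\mathrm{Sel}(x,1,\bot,1,0,\dots,0),\qquad \rho_\beta:=\mathrm{Sel}(\bot,\nu_\beta,\nu_\beta,0,\beta).$$

The *rows* are the facts $\rho_\beta$, $\mathrm{Bool}(0)$, and $\mathrm{Bool}(1)$. A term $x$ is *Boolean* in a table if the table contains $\mathrm{Bool}(x)$. A Sel fact is *proper* if $b_0,\dots,b_m$ are Boolean.

The *signal terms* of a table are those in the columns $s,t,s',t'$ of Section 3. The *clock terms* are those in the columns $p,p',\ell_1,\ell_2,\ell'$. The *control terms* are those in the columns $c,d,e$ of Sel. We add the following egds.

- **(S1)** $\mathrm{Link}(1,w,x)\to w=x$, and $\mathrm{Mode}(1,g)\to g=1$.
- **(S2)** Two proper Sel facts that agree on $b_1,\dots,b_m$ agree on $e$.
- **(S3)** A proper Sel fact with $b_0=0$ has $c=\bot$ and $d=e$. One with $b_0=1$ has $d=1$ and $e=\bot$.
- **(S4)** The sets of signal, clock, and control terms are pairwise disjoint, and $\mathit{off}$ is not a signal term.

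Properness is expressed by Bool atoms in the premise, so (S2) is one egd and (S3) is four. Hence the total number of egds in (W1)–(W6) and (S1)–(S4) does not depend on $m$. *We take $m$ to be this number.*

Let $\mathrm{Reg}(x)$ denote the pair of atoms $\mathrm{Link}(1,x,x)$ and $\mathrm{Link}(\mathit{off},\mathit{off},x)$. Let $G$ be the set of the following ground facts:

- the rows, $\mathrm{Mode}(0,\mathit{off})$, and $\mathrm{Mode}(1,1)$;
- one fact for each of Start, Exit, Horn, and the relations $\mathrm{Step}_\tau$, with a different new constant in every position;
- $\mathrm{Reg}(x)$ for every constant $x$ introduced so far.

**Definition 4.1.** A table is *legal* if it contains $G$, satisfies all $m$ egds, and has no Boolean term other than $0$ and $1$.

Order $V$ as follows. The $\nu_\beta$ are ordered by componentwise comparison of their indices. In addition $\bot<0<1$, and $0,1$ are incomparable with the other $\nu_\beta$. This order is a meet-semilattice in which $1$ is maximal. We write $\sqcap$ for its meet.

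**Lemma 4.2.** *a) In a legal table, every proper Sel fact is a row. b) The set of rows is closed under componentwise $\sqcap$.*

We can now define the query. Write the $i$-th egd as $A_i\land E_i\to u_i=v_i$. Here $A_i$ is a conjunction of atoms with a different variable in every position, and $E_i$ is a conjunction of equalities among these variables and constants. Different egds use different variables.

Take new variables $g_0,\dots,g_m$. Let $x\approx_i y$ abbreviate $\mathrm{Link}(g_i,w,x)\land\mathrm{Link}(g_i,w,y)$, with a new variable $w$ at each use. This formula is meant to say $x=y$ when $g_i=1$, and to be vacuous when $g_i=\mathit{off}$.

**Definition 4.3.** With further new variables $u,v,c,d,e,b_0,\dots,b_m$, the query $q_f$ is the existential closure of the conjunction of:

1. the facts of $G$;
2. $\mathrm{Sel}(c,d,e,b_0,\dots,b_m)$, and $\mathrm{Bool}(b_i)\land\mathrm{Mode}(b_i,g_i)$ for $0\le i\le m$;
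3. $u\approx_0 c$ and $v\approx_0 0$;
4. for $1\le i\le m$, the atoms $A_i$, the formula $x\approx_i y$ for each equality $x=y$ of $E_i$, and $u\approx_i u_i$ and $v\approx_i v_i$;
5. $\mathrm{Reg}(x)$ for every variable $x$ occurring above;
6. the two inequalities $u\ne v$ and $c\ne d$.

**Definition 4.4.** A term $x$ is *registered* in a table $I$ if $\mathrm{Reg}(x)\subseteq I$. The table $I^\circ$ consists of the facts of $I$ whose terms are all registered.

**Proposition 4.5.** *Let $I\supseteq G$ be a table. Then $q_f$ is false in $I$ if and only if $I^\circ$ is legal.*

## 5. CERTAIN ANSWER COMPUTATION

We now give an algorithm for the complement of $\mathrm{CERT}(q_f)$ that works on all tables.

**Definition 5.1.** A *control assignment* of a table $J$ maps the nulls occurring in its proper Sel facts to $V$, in such a way that each of these facts becomes a row.

[15] proves that constraint satisfaction over a fixed finite domain is in P when all the relations are closed under one semilattice operation. By Lemma 4.2, this covers the rows together with all singleton relations. We can therefore test in polynomial time whether a control assignment exists, also with a prescribed value for a null.

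**The algorithm.** Given $D$, accept if $G\not\subseteq D$. Otherwise put $I:=D$. Repeatedly compute $J:=I^\circ$ and perform the first applicable step below. Replacements are made throughout $I$.

1. If $J$ violates an egd, consider the two distinct terms that the egd requires to be equal. Reject if both are constants. Otherwise replace one that is a null by the other.
2. If $J$ has no control assignment, reject. If some null has the same value under all control assignments, replace it by that value.
3. If a Boolean null $x$ of $J$ owns a path whose last port has two distinct constants as its signals, replace $x$ by $1$.
4. If a Boolean null $x$ of $J$ owns a wire, *guess* a value in $\{0,1\}$ and replace $x$ by it.
5. Accept.

Paths and wires are taken in $J$. Every step that does not halt removes a null, so every run takes polynomial time.

**Lemma 5.2.** *The algorithm has an accepting run if and only if $D\notin\mathrm{CERT}(q_f)$.*

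**Lemma 5.3.** *On a table with $N$ facts, every run makes at most $T(N)$ guesses.*

**Lemma 5.4.** *$K_f$ reduces to the complement of $\mathrm{CERT}(q_f)$.*

These lemmas give our main result.

**Theorem 5.5.** *For every bound $f$, there is a Boolean conjunctive query $q_f$, with constants and two inequalities, such that $\mathrm{CERT}(q_f)$ is $\mathrm{coNP}[f]$-complete. The query can be computed from a polynomial-time program for $f$.*

### 5.1 Data Complexity Results

Let $\mathcal Q_2$ be the class of queries with two inequalities.

**Theorem 5.6.** *If P ≠ NP, there are $q_0,q_1,\dots\in\mathcal Q_2$ with the following properties.*

- *$\mathrm{CERT}(q_0)$ is coNP-complete, and no $\mathrm{CERT}(q_i)$ is in P.*
- *$\mathrm{CERT}(q_{i+1})$ reduces to $\mathrm{CERT}(q_i)$, and there is no polynomial-time Turing reduction in the other direction.*

*In particular, for $i\ge1$ the problem $\mathrm{CERT}(q_i)$ is neither in P nor coNP-complete.*

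**Theorem 5.7.** *If P ≠ NP, neither $\{q\in\mathcal Q_2\mid\mathrm{CERT}(q)\in\mathrm P\}$ nor $\{q\in\mathcal Q_2\mid\mathrm{CERT}(q)\text{ is coNP-complete}\}$ is recursively enumerable.*

Under the same assumption, every effective sufficient condition for tractability therefore misses some tractable query.

**Corollary 5.8.** *There is $q\in\mathcal Q_2$ such that $\mathrm{CERT}(q)$ is decidable in time $n^{O(\log n)}$ and, under ETH, not in time $n^{o(\log n)}$.*

## 6. RDF$^i$ DATABASES AND CODD TABLES

An RDF$^i$ database [21] consists of triples with conditions, together with a global constraint. The objects of triples may be e-literals. Its possible graphs are the supersets of its images under the valuations that satisfy the global constraint. We use the equality constraint language ECL, whose equality predicate is written EQ.

For arbitrary Boolean global constraints, consistency is already NP-hard, so a search for tractable cases must restrict them. We call a database *plain* if its global constraint and all its conditions are *true*.

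**Theorem 6.1.** *For every bound $f$, there is a CONSTRUCT query with a single ground triple $t$ as its template, for which deciding whether $t$ is in the certain answer over a plain database is $\mathrm{coNP}[f]$-complete. Its pattern is an AND of triple patterns followed by*

$$\mathrm{FILTER}\ \bigl(\neg(?u\ \mathrm{EQ}\ ?v)\land\neg(?c\ \mathrm{EQ}\ ?d)\bigr).$$

**Theorem 6.2.** *For every bound $f$, there is a union of queries whose certainty problem over Codd tables is $\mathrm{coNP}[f]$-complete. One disjunct has two inequalities and every other disjunct has one.*

Both constructions are effective, so the results of Section 5.1 hold in these two settings under the same assumptions.

## 7. LIMITS OF THE CONSTRUCTION

By [8], one inequality cannot give intermediate complexity. The next result shows that an inequality between variables is also needed.

**Proposition 7.1.** *If every inequality of $q$ compares a variable with a constant, then $\mathrm{CERT}(q)$ is in P or is coNP-complete.*

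The usual way to exclude a dichotomy is to show that a class contains an equivalent of every problem in NP or coNP [9]. That route is unlikely to be available here. Let EE and NEE denote deterministic and nondeterministic double-exponential time, as in [4].

**Proposition 7.2.** *If EE ≠ NEE, some problem in coNP is not many-one equivalent to $\mathrm{CERT}(q)$ for any query $q$.*

## 8. RELATED WORK

The boundary between one and two inequalities is due to [8, 20]. Further tractable classes of queries with inequalities or negation appear in [3, 10]. We know of no earlier proof of intermediate complexity, or of undecidability of tractability, for certainty of conjunctive queries with inequalities over tables.

[9] shows that monotone monadic SNP with inequalities contains an equivalent of every NP problem. [19] proves non-dichotomy and undecidability results for querying under description logic ontologies with functional roles. These formalisms can record that a grid is complete in a way that the input cannot preset. A table has no such hidden information, because every partially valuated table is again an input.

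The closest earlier idea is the *run fitting problem* of [12]. There, part of a run of a Turing machine is prescribed by the data, and Ladner's argument [18] is adapted to that situation. An ontology verifies the grid on which the run is written. We have no ontology, so our upper bound must also cover incomplete fragments of runs, joined in arbitrary ways.

Several ingredients are standard. Step 1 of the algorithm is the chase, as used in [8]. Simulating disjunction in a conjunctive query by auxiliary facts is a known technique, see for example [11]. The diagonalization behind Theorem 5.6 is that of [18], applied to the bound $f$. The new ingredients are the wires, and selectors whose semilattice structure keeps the upper bound valid on malformed inputs.

## 9. FUTURE WORK

Three questions remain open: 1) whether a dichotomy holds for queries without self-joins or without constants, 2) whether one holds when the input may also carry conjunctions of inequality, temporal, or spatial constraints, a case that our upper bound does not cover, and 3) exactly which polynomial-time degrees contain a certainty problem.

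# APPENDIX

Sections A to E contain the proofs for Sections 3 to 7, in that order.

## A. PROOFS FOR SECTION 3

### A.1 Proof of Lemma 3.2

Two stacks simulate a Turing machine effectively and with polynomial overhead. Bottom markers, pushed at the start and restored whenever they are popped, ensure that no empty stack is popped.

The clock works in phases $n=1,2,\dots$. In phase $n$ it computes $f(n)$, taking at least one step, and then visits $\mathit{tick}$ exactly $f(n)-f(n-1)$ times. Note that $f(0)=0$.

The ticks of phase $n$ occur at times at least $n$, so $T(n)\le f(n)$. The first $n$ phases end within polynomially many steps, say $r(n)$, so $f(n)\le T(r(n))$. □

### A.2 Proof of Lemma 3.5

Say that $\mathit{nil}$ *spells* the empty word, and that $\ell$ spells $aw$ if the table has a cell $(\ell,a,\ell')$ in which $\ell'$ spells $w$. We claim that the last port of a path of length $j$ carries the state of the clock at time $j$, and that its stack entries spell the two stacks at that time.

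This holds for $j=0$. Assume it for $j$, and consider a further Step fact. Its transition leaves the correct state.

- If that state pushes, the transition is unique. The cell of the fact shows that the new entry spells the new stack.
- If that state pops stack $k$, the actual stack is a nonempty word $aw$. There is then a cell $(\ell_k,a,\ell'')$ in which $\ell''$ spells $w$. By (W2), this is the cell of the Step fact. The fact therefore uses the transition for the letter $a$, and its new entry spells $w$.

This proves the claim. The port of an Exit fact carries the state $\mathit{tick}$, so the length of a wire is a tick time.

All paths start with time entry $\mathit{nil}$. By (W3) and induction, paths of equal length end with equal time entries. By (W4), wires of equal length have the same owner. □

## B. PROOFS FOR SECTION 4

### B.1 Proof of Lemma 4.2

*Part a).* In a proper fact of a legal table, all $b_i$ belong to $\{0,1\}$. Put $\beta=(b_1,\dots,b_m)$. The fact $\rho_\beta\in G$ is proper, so (S2) gives $e=\nu_\beta$.

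If $b_0=0$, then (S3) shows that the fact is $\rho_\beta$. If $b_0=1$, then (S3) gives $d=1$ and $e=\bot$, so $\beta=0\cdots0$. The fact is then $\mathrm{Bool}(c)$, and legality gives $c\in\{0,1\}$.

*Part b).* For $x,y\in\{0,1\}$ we have

$$\rho_\beta\sqcap\rho_{\beta'}=\rho_{\beta\wedge\beta'},\qquad \mathrm{Bool}(x)\sqcap\mathrm{Bool}(y)=\mathrm{Bool}(x\sqcap y),\qquad \rho_\beta\sqcap\mathrm{Bool}(x)=\rho_{0\cdots0}.\quad\square$$

### B.2 Proof of Proposition 4.5

Put $J=I^\circ$. Since $G$ registers its own constants, $G\subseteq J$.

Suppose that $J$ is legal and that $q_f$ has a match in $I$. We identify variables with their values. By items 1 and 5 of Definition 4.3, the match lies in $J$. By (S1), if $b_i=1$ then $g_i=1$, and each formula $x\approx_i y$ then gives $x=y$.

The selector of item 2 is proper, so it is a row. It is not $\rho_{0\cdots0}$, because $c\ne d$. Two cases remain.

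- It is $\rho_\beta$ with $\beta_i=1$ for some $i$. Then $A_i\land E_i$ holds, and the $i$-th egd gives $u=u_i=v_i=v$.
- It is $\mathrm{Bool}(c)$. Then $c\ne d=1$, so $c=0$. Since $b_0=1$, item 3 gives $u=c=0=v$.

Both cases contradict $u\ne v$.

Conversely, suppose that $J$ is not legal. We construct a match, choosing an index $i$ as follows.

- If $J$ violates the $i$-th egd, match $A_i$ to a violation and put $u=u_i$ and $v=v_i$. Use the selector $\rho_\beta$, where $\beta$ is the $i$-th unit vector.
- Otherwise $J$ contains $\mathrm{Bool}(x)$ for some $x\notin\{0,1\}$. Use this fact as the selector, and put $i=0$, $u=x$, and $v=0$.

In either case both inequalities hold, $b_i=1$, and $b_j=0$ for all $j\ne i$. Put $g_i=1$, and $g_j=\mathit{off}$ for $j\ne i$. Match each remaining $A_j$ to arbitrary facts of $G$. This is possible because its variables are distinct and $G$ has a fact in every relation.

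All the values chosen are registered. Each formula $x\approx_i y$ has $x=y$ and holds with $w=x$. Each formula $x\approx_j y$ with $j\ne i$ holds with $w=\mathit{off}$. Hence $q_f$ is true in $I$. □

## C. PROOFS FOR SECTION 5

### C.1 Proof of Lemma 5.2

If $G\not\subseteq D$, then $q_f$ is false in $D$ and acceptance is correct. Assume $G\subseteq D$. Call a substitution $h$ a *solution* of $I$ if $h(I)^\circ$ is legal. By Proposition 4.5, we must show that there is an accepting run exactly when $D$ has a solution.

Substitutions preserve registration, so $h(I^\circ)\subseteq h(I)^\circ$.

**A solution gives an accepting run.** Let $h$ be a solution of the current table $I$. We check that the next step does not reject and can be made to identify only terms that $h$ identifies.

- In step 1, $h$ maps the premise of the egd into a legal table, so it identifies the two terms.
- In step 2, $h$ maps proper facts to proper facts. By Lemma 4.2, it restricts to a control assignment.
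- In step 3, $h(x)\in\{0,1\}$. If $h(x)=0$, then (W5) would close the image of every port of the path, including the last one. This is impossible, so $h(x)=1$.
- In step 4, we guess $h(x)$.

Thus $h$ remains a solution after every step, and the run ends by accepting.

**An accepting run gives a solution.** The final table $I$ is an image of $D$ under a substitution, so it suffices to find a solution of $I$. None of steps 1–4 applies to $J=I^\circ$. In particular, $J$ satisfies all the egds.

Let $\lambda$ be the pointwise meet of all control assignments of $J$. By Lemma 4.2, $\lambda$ is a control assignment. It has two properties.

*(i) No null is mapped to $1$.* Since $1$ is maximal, such a null would have the value $1$ under every control assignment, and step 2 would apply.

*(ii) The nulls mapped to $0$ are exactly the Boolean nulls.* A fact $\mathrm{Bool}(x)$ is proper, so $\lambda(x)\in\{0,1\}$, and (i) gives $\lambda(x)=0$ when $x$ is a null.

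For the converse, let $x$ be a null with $\lambda(x)=0$, and take a proper fact containing it. If $x$ is one of the entries $b_i$, it is Boolean by properness. Otherwise $x$ is the entry $c$, and $\lambda$ maps the fact to $\mathrm{Bool}(0)$. By (i), the entry $b_0$ is the constant $1$. Every control assignment therefore maps the fact to $\mathrm{Bool}(0)$ or $\mathrm{Bool}(1)$, and these rows differ only in $c$. Since step 2 does not apply, all the other entries are constants. So the fact is $\mathrm{Bool}(x)$.

Let $\Pi$ be the set of ports on paths owned by Boolean nulls. Since step 3 does not apply, each port of $\Pi$ that is not closed has a null among its signals. Define $h$ as follows:

- on the domain of $\lambda$, it agrees with $\lambda$;
- in each port of $\Pi$ that is not closed, it maps one null signal to the other signal;
- elsewhere it is the identity.

This is well defined. Distinct ports have disjoint signals by (W1). Every term of a proper fact is a control term, since a Boolean term occurs in column $c$, and control terms are not signals by (S4).

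All elements of $V$ are control terms, because $G\subseteq J$. The constant $\mathit{off}$ is neither in $V$ nor a signal term. Together with (i) and (ii), this gives

$$h^{-1}(1)=\{1\},\qquad h^{-1}(\mathit{off})=\{\mathit{off}\},\qquad h^{-1}(0)=\{0\}\cup\{\text{Boolean nulls of }J\}.\tag{1}$$

The substitution $h$ moves only registered terms, and it maps them to registered terms. An unregistered term $x$ is therefore its own only preimage. By (1), $\mathrm{Reg}(x)\subseteq h(I)$ would then imply $\mathrm{Reg}(x)\subseteq I$. So $x$ stays unregistered, and $h(I)^\circ=h(J)$.

The table $h(J)$ contains $G$. We check the other conditions of legality.

*Boolean terms, (S2), and (S3).* Consider a fact of $J$ whose image has $b_0,\dots,b_m\in\{0,1\}$. By (1) the fact is proper in $J$, so its image is a row. Applied to the Bool facts of $h(J)$, this shows that only $0$ and $1$ are Boolean in $h(J)$. Applied once more, it shows that every proper fact of $h(J)$ is a row. The rows satisfy (S2) and (S3).

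*(S4).* The substitution maps signal terms to signal terms of $J$, maps control terms to control terms of $J$, and fixes clock terms.

*(S1) and (W6).* Their premises only test entries for equality with $1$. By (1), each instance of a premise in $h(J)$ is the image of one in $J$, where the conclusion already holds.

*(W1).* The signals of each port are mapped to signals of the same port. If the images of two ports share a signal, the ports themselves share one and are equal.

*(W2)–(W4).* Their premises compare only clock terms, which $h$ fixes. Again each instance of a premise comes from $J$.

*(W5).* The image of a port is closed exactly when the port is closed in $J$ or belongs to $\Pi$. There are three rules to check.

- If a Start fact has $h(o)=0$, then by (1) either $o=0$ and its port is closed in $J$, or its port is in $\Pi$.
- If the in-port of a Step fact is closed in $J$, so is its out-port. If the in-port is in $\Pi$, so is the out-port.
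- The port of an Exit fact is not in $\Pi$, because step 4 does not apply. If its image is closed, it is closed in $J$, and so $z=1$.

Hence $h(J)$ is legal and $h$ is a solution. □

### C.2 Proof of Lemma 5.3

To each guess, associate the length $j$ of a shortest wire owned by the guessed null. Such a wire repeats no Step fact, and replacements never increase the number of facts. So $j\le N$. Whenever step 4 is performed, $J$ satisfies all the egds, so $j$ is a tick time by Lemma 3.5.

Suppose that two guesses have the same $j$. At the time of the later guess, the image of the earlier wire is a wire of length $j$ in the current table $J$, and its owner is a constant. The later wire has length $j$ and its owner is a null. This contradicts Lemma 3.5.

The guesses therefore correspond to distinct tick times at most $N$. □

### C.3 Proof of Lemma 5.4

Let $(C,1^n)$ be given, and let $C$ have $k$ inputs. We may assume $k\le f(n)$, since otherwise we can replace $C$ by the constant circuit $0$.

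Using De Morgan's laws, construct a circuit $C'$ of binary AND and OR gates that computes $\neg C$ from the literals $x_i,\bar x_i$ and the constants $0,1$. Regard the literals and the gates as nulls.

Let $j_1<\dots<j_k$ be the first $k$ tick times. By Lemma 3.2 they are at most $r(n)$. Let $\sigma_j,w^1_j,w^2_j$ be the state and the stacks of the clock at time $j$. Use a new constant $[j]$ for each time and a new constant $\langle w\rangle$ for each stack word, except that $[0]=\langle\varepsilon\rangle=\mathit{nil}$. With new nulls $s_{ij},t_{ij}$, put

$$\pi_{ij}=(s_{ij},t_{ij},x_i,\sigma_j,[j],\langle w^1_j\rangle,\langle w^2_j\rangle)\qquad(1\le i\le k,\ 0\le j\le j_i).$$

The table $D$ consists of $G$ and the following facts:

- for each $i$, the fact $\mathrm{Bool}(x_i)$, the path with ports $\pi_{i0},\dots,\pi_{ij_i}$, and the Exit fact with port $\pi_{ij_i}$ and last entry $\bar x_i$;
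- $\mathrm{Horn}(x,y,z)$ for each gate $z=x\land y$;
- $\mathrm{Horn}(x,x,z)$ and $\mathrm{Horn}(y,y,z)$ for each gate $z=x\lor y$;
- $\mathrm{Horn}(z,z,0)$ for the output $z$ of $C'$;
- $\mathrm{Reg}(x)$ for every term $x$ used.

It can be built in polynomial time. All its terms are registered. By Proposition 4.5, $D\notin\mathrm{CERT}(q_f)$ if and only if $h(D)$ is legal for some substitution $h$.

Suppose that $h(D)$ is legal, and put $\alpha_i=h(x_i)\in\{0,1\}$. If $\alpha_i=0$, then (W5) gives $h(\bar x_i)=1$. So $h$ maps every literal that is true under $\alpha$ to $1$. By (W6) and induction, it does the same for every true gate. The fact $\mathrm{Horn}(z,z,0)$ then shows that the output of $C'$ is false. Hence $C(\alpha)=1$.

Conversely, suppose that $C(\alpha)=1$. Let $h$ map each literal and gate to its truth value, and map $t_{ij}$ to $s_{ij}$ whenever $\alpha_i=0$. We check that $h(D)$ is legal.

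- Different ports have disjoint signals, which gives (W1).
- Outside $G$, every cell has the form $(\langle aw\rangle,a,\langle w\rangle)$, every Step fact leads from some $[j]$ to $[j+1]$, and the Exit facts have different times. The corresponding facts of $G$ use constants of their own. This gives (W2)–(W4).
- The ports of the $i$-th wire are all closed if $\alpha_i=0$, and then $h(\bar x_i)=1$. Otherwise none of them is closed. This gives (W5).
- The gates have their correct values and the output is $0$, which gives (W6).
- All Sel facts are rows, which gives (S2), (S3), and the condition on Boolean terms.

Conditions (S1) and (S4) hold by construction. □

### C.4 Proof of Theorem 5.5

By Lemmas 5.2 and 5.3, and since $T\le f$, the complement of $\mathrm{CERT}(q_f)$ is in $\mathrm{NP}[f]$. By Lemma 5.4 it is hard for this class. The clock is computed by Lemma 3.2, and the construction of $q_f$ from the clock is effective. □

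### C.5 Proof of Theorem 5.6

We prove the following claim by delayed diagonalization [18].

*If $f$ is a bound with $K_f\notin\mathrm P$, there is a bound $g\le f$ such that $K_g\notin\mathrm P$ and $K_f$ has no polynomial-time Turing reduction to $K_g$.*

Enumerate the machines with explicit polynomial time bounds, both with and without an oracle. Requirement $2i$ asks for an input on which the $i$-th ordinary machine disagrees with $K_g$. Requirement $2i+1$ asks for an input on which the $i$-th oracle machine, with oracle $K_g$, disagrees with $K_f$.

Put $g(0)=0$ and start with requirement $0$. At stage $n\ge1$, put $g(n)=f(n)$ if the current requirement is even, and $g(n)=g(n-1)$ if it is odd. Then run the first $n$ steps of a fixed exhaustive search for an input that meets the requirement. The search decides $K_f$ and $K_g$ by brute force, and it is abandoned if it needs a value of $g$ not yet defined. If it succeeds, pass to the next requirement.

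The function $g$ is nondecreasing, is at most $f$, and is computable in time polynomial in $n$. If an input meeting the current requirement exists, it is found at some stage. So suppose that a requirement stays current forever, in which case no such input exists.

- If the requirement is even, then $K_g\in\mathrm P$, and $g(n)=f(n)$ for all $n$ from some $n_0$ on. Instances of $K_f$ with $n<n_0$ can be decided by trying at most $2^{n_0}$ assignments. Thus $K_f\in\mathrm P$.
- If it is odd, then $g$ is bounded, so $K_g\in\mathrm P$. Moreover, $K_f$ Turing-reduces to $K_g$. Again $K_f\in\mathrm P$.

Both cases contradict the hypothesis, which proves the claim.

Start with $f_0(n)=n$ and apply the claim repeatedly to obtain $f_0\ge f_1\ge\cdots$. We have $\mathrm{NP}[f_{i+1}]\subseteq\mathrm{NP}[f_i]$. By Theorem 5.5, the queries $q_i=q_{f_i}$ have the required properties. □

### C.6 Proof of Theorem 5.7

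Let $M$ be a Turing machine with halting time $t\in\mathbb N\cup\{\infty\}$ on the empty input. Put $f_M(n)=0$ for $n<t$ and $f_M(n)=n$ otherwise. Put $g_M(n)=\min(n,t)$. These functions are bounds, and polynomial-time programs for them can be computed from $M$.

If $M$ does not halt, then $\mathrm{CERT}(q_{f_M})$ is in P and $\mathrm{CERT}(q_{g_M})$ is coNP-complete. If $M$ halts, the roles are reversed. When P ≠ NP, an enumeration of either set in the theorem would therefore yield an enumeration of the machines that do not halt. □

### C.7 Proof of Corollary 5.8

Take $f(n)=\min(n,\lfloor\log_2(n+1)\rfloor^2)$. Trying all sequences of guesses decides $\mathrm{CERT}(q_f)$ in time $n^{O(\log n)}$.

Let $C$ be a 3-CNF formula with $k$ variables and no repeated clauses, and put $n=2^{\lceil\sqrt k\rceil}$. For large $k$ we have $k\le f(n)$. Lemma 5.4 then translates $(C,1^n)$, in time $2^{O(\sqrt k)}$, into a table of size $N=2^{O(\sqrt k)}$. An algorithm with running time $N^{o(\log N)}$ would decide the satisfiability of $C$ in time $2^{o(k)}$, contrary to ETH. □

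## D. PROOFS FOR SECTION 6

### D.1 Proof of Theorem 6.1

Identify our constants with those of ECL, and our nulls with e-literals. For each relation $R$ of arity $k$, choose new IRIs $R_1,\dots,R_k$. Replace each atom $R(x_1,\dots,x_k)$ of $q_f$ by the AND of the triple patterns $(?a,R_j,x_j)$, where $?a$ is a new normal variable for this atom. The variables of $q_f$ become special variables, which range over the literals of the constraint language. The two inequalities become the filter.

For a plain database $B$, define a table $D_B$. It contains $R(x_1,\dots,x_k)$ whenever all the $x_j$ are constants or e-literals and $B$ contains the triples $(a,R_j,x_j)$, $1\le j\le k$, for some subject $a$. The arities are fixed, so $D_B$ is computable in polynomial time.

E-literals occur only as objects, so this construction commutes with valuations. The query is monotone, so supersets of the valuated graph do not affect its certain answer. Hence $t$ is certain over $B$ if and only if $D_B\in\mathrm{CERT}(q_f)$.

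Conversely, every table equals $D_B$ for the plain database $B$ that has one new subject for each fact. The two problems are therefore equivalent. □

### D.2 Proof of Theorem 6.2

Next to every column of the schema, add a *label* column. Take the union of $q_f$, with new variables in all label positions, and of one query for each pair of original columns. The latter query says that two entries in these columns have equal labels and different values.

Given a table, label each occurrence of a term with a new constant that identifies the term. Then replace every occurrence of a null by a new null. The result is a Codd table. Its valuations that falsify the added disjuncts correspond exactly to the valuations of the original table. This proves hardness.

For membership, take a Codd table over the extended schema. Identify all the values that carry the same label. If this identifies distinct constants, the union is certain. Otherwise delete the labels, obtaining a table $D$.

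A valuation that falsifies the union respects these identifications, so it falsifies $q_f$ on $D$. Conversely, a valuation that falsifies $q_f$ on $D$ extends to one that falsifies the union. To extend it, give distinct new constants to the nulls in label columns, which occur nowhere else. □

## E. PROOFS FOR SECTION 7

### E.1 Proof of Proposition 7.1

We use the MMSNP dichotomy, which rests on [9, 6, 23] and is also proved in [5] using [6, 23]. It states the following. Fix finitely many relational structures with coloured elements, called patterns. Then the problem of colouring the elements of an input structure so that no pattern maps homomorphically into it is in P or is NP-complete. Prescribed colours can be expressed by additional unary input relations.

Let $C$ be the set of constants of $q$. Suppose that $q$ is false in $h(D)$. Put $h'(x)=h(x)$ if $h(x)\in C$, and $h'(x)=x$ otherwise. Then $h$ maps $h'(D)$ onto $h(D)$ and preserves every inequality between a term of $h'(D)$ and a member of $C$. So $q$ is also false in $h'(D)$.

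It therefore suffices to consider colourings of the terms by $C\cup\{*\}$. A term of colour $c\in C$ is replaced by $c$, and a term of colour $*$ is left unchanged. Each $c\in C$ has the prescribed colour $c$, and every other constant has the prescribed colour $*$.

Consider each colouring of the variables of $q$ in which no inequality $x\ne c$ has $x$ coloured $c$. Form a pattern from the atoms of $q$ as follows: replace each occurrence of a constant $c$, or of a variable of colour $c$, by a new element of colour $c$. The query is true after the replacement of terms exactly when one of these patterns maps into the coloured input. This reduces the complement of $\mathrm{CERT}(q)$ to an MMSNP problem.

Conversely, take a structure with prescribed colours, and answer negatively if two prescriptions conflict. Otherwise replace the elements prescribed $c\in C$ by $c$, those prescribed $*$ by distinct new constants, and the others by distinct nulls. By the same criterion, the structure has an admissible colouring exactly when $q$ is not certain on this table. The two problems are thus equivalent. □

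### E.2 Proof of Proposition 7.2

[4] proves that, if EE ≠ NEE, there is $L\in\mathrm{NP}$ for which search does not reduce to decision. That is, $L$ has no NP witness relation whose witnesses can be found in polynomial time with an oracle for $L$.

Suppose that the complement of $L$ is equivalent to $\mathrm{CERT}(q)$, and let $w\mapsto D_w$ be the reduction to $\mathrm{CERT}(q)$. The substitutions that falsify $q$ on $D_w$, with values among the terms of $D_w$ and the constants of $q$, form an NP witness relation for $L$. An oracle for $L$ decides $\mathrm{CERT}(q)$, and we use it to find a witness.

Let $D\notin\mathrm{CERT}(q)$. If $q$ is false in $D$, stop. Otherwise a falsifying substitution must identify some null of $D$ with another term of $D$ or with a constant of $q$, since renaming alone preserves the truth of $q$. Try all such identifications, and perform one after which the oracle reports that $q$ is still not certain.

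Each round removes a null. After polynomially many oracle calls we obtain a witness, contradicting the choice of $L$. □
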